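\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\frob}[1]{\lVert#1\rVert_{\mathrm{Frob}}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of the Sharp Error Bound for Compound Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the optimal bound on the expected spectral deviation of $\frac1nXBX^T$ from its mean, where $X$ has independent centered Gaussian columns and $B$ is any real square matrix. The proof applies the decoupled matrix to one Gaussian vector and computes one moment. It needs no nets, concentration inequalities or comparison theorems. The bound stated for this problem by Soloveychik in 2014 is false as printed, and we give a counterexample. Our corrected bound has no logarithmic factor and has the constant $5$. In every dimension $p\ge2$ it implies the printed one, up to an absolute factor, for every $B$ for which the printed one is true.
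\end{abstract}

\section{Introduction}
The sample covariance matrix of a Gaussian population follows the law found by Wishart \cite{wishart}. Weighting or mixing the observations leads to a larger family, due to Speicher \cite{speicher}.

\begin{definition}[Compound Wishart Matrix]
\label{def}
Let $X$ be a $p\times n$ matrix with independent columns $X_1,\dots,X_n\sim\mathcal N(0,\Theta)$, where $\Theta$ is positive definite, and let $B\in\mathbb R^{n\times n}$. The compound Wishart matrix with scale $\Theta$ and shape $B$ is
\[
W=\frac1nXBX^T .
\]
\end{definition}

\begin{rem}
Since $\E X_kX_l^T=\delta_{kl}\Theta$, the mean of $W$ is $W^0=\frac{\Tr B}{n}\Theta$. No symmetry of $B$ is assumed.
\end{rem}

Soloveychik \cite{sol} studied $\E\norm{W-W^0}$ for finite $p$ and $n$. Following Levina and Vershynin \cite{lv}, he combined decoupling, Gaussian concentration and union bounds over sparse vectors. Paulin, Mackey and Tropp \cite{pmt} treated bounded entries by exchangeable pairs. For symmetric $B$, Cui, Zhang and Liu \cite{czl} obtained the bound $\frac1n(72\sqrt p\,\frob B+282\,p\norm B)\norm\Theta$ from a net and Bernstein's inequality. The same authors \cite{zcl} reached this rate for general $B$, with an unspecified constant. Theirs is the simplest earlier proof we know for general $B$. It takes two nets of the sphere, applies the Hanson--Wright inequality to each pair of points, and passes through a union bound and a tail estimate to the expectation.

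For $B=I$, Koltchinskii and Lounici \cite{kl} showed by generic chaining that $p$ can be replaced by the effective rank of $\Theta$. Shorter proofs were given by van Handel \cite{vh}, using Gaussian comparison, and by Zhivotovskiy \cite{zh}, using a variational inequality.

Our argument belongs to another tradition, in which a maximum is estimated by a high moment at a random point. This idea appears in Barvinok \cite{barvinok}, and testing a matrix on a random vector goes back at least to Dixon \cite{dixon}. Closest in method are Dartois and McKenna \cite{dm}, who bound injective norms of random tensors in this way. Their models include a complex decoupled Wishart matrix with identity scale and shape, and the lower estimate in our Lemma \ref{moments} is a variant of their Lemma 2.2 and Remark 2.6. We also borrow the decoupling rotation from \cite{lv,sol}. The invariance behind Lemma \ref{product} is familiar from products of Gaussian matrices \cite{cn}.

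This note has two aims.
\begin{itemize}
\item \textbf{A correct statement.} The main inequality of \cite{sol}, which is quoted in \cite{czl,zcl}, is false in general and so cannot be proved as printed. We replace it by a sharp bound under the same hypotheses, and determine up to a constant when the printed version holds.
\item \textbf{A simpler proof.} The rate in terms of $p$ is known from \cite{zcl}, and our contribution is its proof. We observe that, after decoupling, the moment at a Gaussian point factors \emph{exactly} into a term depending on $B$ and a term depending on $\Theta$. This identity replaces the nets, the Hanson--Wright inequality, the union bound and the tail integration. The only tools left are Jensen's inequality and one integration by parts. The effective rank comes at no extra cost.
\end{itemize}

Section II contains the counterexample and the statements. Section III proves three short lemmas, and Section IV deduces the results.

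\subsection*{Notations}
We write $\norm A$ and $\frob A$ for the spectral and Frobenius norms, and $(u,v)$ and $\norm v_2$ for the Euclidean inner product and length. A random vector or matrix is \emph{standard} if its entries are independent $\mathcal N(0,1)$ variables. The letter $Z$ denotes a standard vector of the appropriate dimension, independent of everything else. The effective rank is $r=\Tr\Theta/\norm\Theta$, so $1\le r\le p$. We put $L=\lceil\ln 2p\rceil$.

\section{Problem Formulation and the Main Results}
Theorem 1 of \cite{sol} asserts that, in the setting of Definition \ref{def},
\begin{equation}
\E\norm{W-W^0}\le\frac{24L^2\sqrt p\,(4\sigma+\kappa\sqrt\pi)}{n}\norm\Theta,
\label{printed}
\end{equation}
where $\sigma=\norm B$ and $\kappa=\frob B/\norm B$. The proof and Corollary 2 of that paper correspond instead to $\kappa=\frob B$. Neither reading gives a true statement.

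\begin{lemma}[Counterexample]
With either meaning of $\kappa$, inequality \eqref{printed} fails for $n=1$, $B=(1)$, $\Theta=I$ and $p=10^{10}$.
\end{lemma}
\begin{proof}
The matrix $W-W^0=X_1X_1^T-I$ has the eigenvalue $\norm{X_1}_2^2-1$, so the left side is at least $p-1$. Since $\sigma=\kappa=1$ and $L=24$, the right side is less than $139\cdot24^2\cdot10^5<8.1\cdot10^9$.
\end{proof}

The discrepancy can be traced to the last step of \cite{sol}. A tail bound $e^{-u^2/4}$ is stated there only for $u\ge3\sqrt p$, whereas the final constant
\[
4\sigma+\sqrt\pi\,\frob B=\int_0^\infty(\frob B+2u\sigma)\,e^{-u^2/4}\,du
\]
is what results from using it for all $u\ge0$.

\subsection*{Main results}
\begin{theorem}
\label{upper}
For all $p$ and $n$, every positive definite $\Theta$ and every real $B$,
\[
\E\norm{W-W^0}\le\frac{5}{n}\sqrt{r\frob B^2+r^2\norm B^2}\;\norm\Theta .
\]
In particular, the same bound holds with $p$ in place of $r$.
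\end{theorem}

The next result shows that this cannot be improved. It plays no part in the proof of Theorem \ref{upper}.

\begin{theorem}
\label{lower}
If $\Theta=I$ and $p\ge2$, then for every real $B$,
\[
\E\norm{W-W^0}\ge\frac{1}{5n}\sqrt{p\frob B^2+p^2\norm B^2}.
\]
\end{theorem}

The condition $p\ge2$ is needed, because $W=0$ when $p=1$ and $B$ is skew-symmetric. Together the two theorems describe the range of validity of \eqref{printed}.

\begin{corollary}
\label{range}
Let $B\ne0$, give $\kappa$ either meaning, and set
\[
\rho=\frac{24L^2(4\sigma+\kappa\sqrt\pi)}{\sqrt{\frob B^2+p\sigma^2}} .
\]
\begin{enumerate}
\item If $\rho\ge5$, then \eqref{printed} holds for every $\Theta$. If $\rho<1/5$ and $p\ge2$, it fails for $\Theta=I$. In the intermediate range it holds for every $\Theta$ once its right side is multiplied by $25$.
\item Inequality \eqref{printed} holds with its printed constants whenever $\kappa\ge\frob B$ and
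\begin{equation}
\sqrt p\le L^2\bigl(19+8\frob B/\sigma\bigr).
\label{cond}
\end{equation}
Condition \eqref{cond} is satisfied by every $B$ if $p\le10^8$.
\end{enumerate}
\end{corollary}

For example, part 2 covers every orthogonal $B$ when $n\ge p$, under both readings. This includes the identity and the skew-symmetric shape that motivated \cite{sol}. On the other hand, take $\kappa=\frob B/\norm B$, $p=2$ and $B=\sqrt n\,I_n$. Then $\rho\to0$ as $n\to\infty$, so the literal statement fails even in dimension two.

\begin{corollary}[Sequences of Wishart Matrices]
\label{seq}
Let $W_n$ have scale $\Theta$ and shape $B_n\in\mathbb R^{n\times n}$, where $\Tr B_n=n$ and $\norm{B_n}\le\sigma$. Then
\[
\E\norm{W_n-\Theta}\le\frac5n\sqrt{r\frob{B_n}^2+r^2\sigma^2}\;\norm\Theta
\le5\sigma\sqrt{\frac rn+\frac{r^2}{n^2}}\;\norm\Theta .
\]
If $\Theta=I$ and $p\ge2$, the left side is at least $\frac15\sqrt{p/n}$.
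\end{corollary}

Thus for $\Theta=I$ and bounded $\sigma$, the sample size needed for a fixed accuracy is of order $p$, rather than the $\sqrt p\ln^2p$ suggested in \cite{sol}.

\section{Preliminaries}
\subsection{Proof outline}
For a rectangular matrix $A$ and an integer $m\ge1$, define
\[
\mu_m(A)=\E_Z\norm{AZ}_2^{2m}.
\]
Decoupling turns $W-W^0$ into a product of fixed matrices and independent standard matrices. The mean of $\mu_m$ factors over such products. It then remains to compare $\mu_m$ with the usual norms and to take $m=\lceil r\rceil$.

\subsection{Decoupling}
\begin{lemma}
\label{decouple}
Let $Y,Y'$ be independent standard $p\times n$ matrices, and let $W'=\Theta^{1/2}YB(Y')^T\Theta^{1/2}$. Then
\[
\E\norm{W-W^0}^{2m}\le(2/n)^{2m}\,\E\norm{W'}^{2m}.
\]
\end{lemma}
\begin{proof}
Let $X'$ be an independent copy of $X$. Since $\E X'=0$, expanding the product gives
\[
n(W-W^0)=\E\bigl[(X+X')B(X-X')^T\bigm|X\bigr].
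\]
The matrices $X+X'$ and $X-X'$ are jointly Gaussian and uncorrelated, hence independent. Each has the law of $\sqrt2\,\Theta^{1/2}Y$, so the product in brackets has the law of $2W'$. Now apply Jensen's inequality.
\end{proof}

\subsection{Factorization}
\begin{lemma}
\label{product}
If $Y$ is a standard matrix and $A,C$ are fixed matrices of compatible sizes, then
\[
\E\,\mu_m(AYC)=\mu_m(A)\,\mu_m(C).
\]
\end{lemma}
\begin{proof}
For fixed $x$ we have $Yx\sim\mathcal N(0,\norm x_2^2I)$, so $\E\norm{AYx}_2^{2m}=\mu_m(A)\norm x_2^{2m}$. Put $x=CZ$ and average over $Z$.
\end{proof}

\subsection{Moments}
\begin{lemma}
\label{moments}
For every matrix $A$,
\[
\frac{2m}{e}\norm A^2\le\mu_m(A)^{1/m}\le\frob A^2+(m-1)\norm A^2 .
\]
\end{lemma}
\begin{proof}
Let $v$ be a top unit right singular vector of $A$. Then $\norm{AZ}_2\ge\norm A\,|(v,Z)|$, so $\mu_m(A)\ge(2m-1)!!\,\norm A^{2m}$. The lower bound follows because, by concavity of the logarithm,
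\[
\sum_{k=1}^m\ln(2k-1)\ge\frac12\int_0^{2m}\ln t\,dt=m\ln\frac{2m}{e}.
\]

For the upper bound, integrate by parts: $\E(Z,F(Z))=\E\operatorname{div}F(Z)$ for every polynomial vector field $F$. With $F(z)=\norm{Az}_2^{2k}A^TAz$ and $k\ge1$, this reads
\begin{align*}
\mu_{k+1}(A)&=\frob A^2\,\mu_k(A)+2k\,\E\bigl[\norm{AZ}_2^{2k-2}\norm{A^TAZ}_2^2\bigr]\\
&\le\bigl(\frob A^2+2k\norm A^2\bigr)\mu_k(A).
\end{align*}
Since $\mu_1(A)=\frob A^2$, we get $\mu_m(A)\le\prod_{k=0}^{m-1}(\frob A^2+2k\norm A^2)$. The geometric mean of these $m$ factors is at most their arithmetic mean, which is $\frob A^2+(m-1)\norm A^2$.
\end{proof}

\section{Proof of Theorems \ref{upper}, \ref{lower}}
\subsection{The upper bound}
Apply the lower estimate of Lemma \ref{moments} to $W'$. Then use Lemma \ref{product} twice, first for $Y$ with $Y'$ fixed and then for $(Y')^T$:
\[
(2m/e)^m\,\E\norm{W'}^{2m}\le\E\,\mu_m(W')=\mu_m(\Theta^{1/2})\,\mu_m(B)\,\mu_m(\Theta^{1/2}).
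\]
Lemma \ref{decouple} and the upper estimate of Lemma \ref{moments} now give
\[
\bigl(\E\norm{W-W^0}^{2m}\bigr)^{\frac1{2m}}
\le\frac1n\sqrt{\frac{2e}{m}}\,\bigl(\Tr\Theta+(m-1)\norm\Theta\bigr)\sqrt{\frob B^2+(m-1)\norm B^2}.
\]
The left side is at least $\E\norm{W-W^0}$. Take $m=\lceil r\rceil$, so that $m-1\le r\le m$. Then
\[
\E\norm{W-W^0}\le\frac{\sqrt{8e}}{n}\sqrt{r\frob B^2+r^2\norm B^2}\;\norm\Theta .
\]
Since $8e<25$, Theorem \ref{upper} is proved. \hfill$\square$

\subsection{The lower bound}
If $A$ has singular values $s_i$, rotation invariance and Jensen's inequality give
\begin{equation}
\E\norm{AZ}_2=\E\Bigl(\sum_is_i^2|Z_i|^2\Bigr)^{1/2}\ge\Bigl(\sum_is_i^2(\E|Z_i|)^2\Bigr)^{1/2}=\sqrt{2/\pi}\,\frob A .
\label{first}
\end{equation}
Let $\Theta=I$ and $\Delta=n\,\E\norm{W-W^0}$. Let $Y$ consist of the first $k$ rows of $X$ and $Y'$ of the remaining $p-k$ rows, where $1\le k<p$. As $W^0$ is diagonal, $YB(Y')^T$ is a block of $n(W-W^0)$. Hence $\Delta\ge\E\norm{YB(Y')^T}$.

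First take $k=p-1$, so that $(Y')^T$ is a standard vector. Conditioning on it and using \eqref{first} twice, we obtain
\[
\Delta\ge\frac2\pi\sqrt{p-1}\,\frob B\ge\frac{\sqrt{2p}}{\pi}\frob B .
\]
Next take $k=\lfloor p/2\rfloor$, so that $k(p-k)\ge2p^2/9$. Choose unit vectors $u,v$ with $u^TBv=\norm B$. We have $\E[Y\mid Yu]=Yuu^T$, and likewise for $Y'$ and $v$. The conditional mean of $YB(Y')^T$ given $Yu$ and $Y'v$ is therefore $\norm B\,(Yu)(Y'v)^T$. By Jensen's inequality and \eqref{first},
\[
\Delta\ge\frac2\pi\sqrt{k(p-k)}\,\norm B\ge\frac{2\sqrt2}{3\pi}\,p\norm B .
\]
The two estimates give $p\frob B^2+p^2\norm B^2\le\frac{13}{8}\pi^2\Delta^2\le25\Delta^2$, which is Theorem \ref{lower}. \hfill$\square$

\subsection{The corollaries}
The right side of \eqref{printed} equals $\frac\rho n\sqrt{p\frob B^2+p^2\sigma^2}\,\norm\Theta$, so part 1 of Corollary \ref{range} follows from the two theorems. Under the hypotheses of part 2, the triangle inequality in $\mathbb R^2$ gives
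\[
\sqrt{\frob B^2+p\sigma^2}\le19L^2\sigma+\sqrt{1+64L^4}\,\frob B\le L^2\bigl(19\sigma+\sqrt{65}\,\kappa\bigr).
\]
Since $5\cdot19<96$ and $5\sqrt{65}<24\sqrt\pi$, we get $\rho\ge5$.

Because $\frob B\ge\sigma$, condition \eqref{cond} holds whenever $p\le729L^4$. For $L\ge20$ this covers all $p\le10^8$. For $L\le19$ it follows from $p\le e^L/2$, since the log-convex function $e^L/L^4$ is below $1458$ at both $L=1$ and $L=19$.

For Corollary \ref{seq}, the condition $\Tr B_n=n$ gives $\E W_n=\Theta$ and $\sqrt n\le\frob{B_n}\le\sigma\sqrt n$. Insert these bounds into Theorems \ref{upper} and \ref{lower}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{wishart} J. Wishart. The generalised product moment distribution in samples from a normal multivariate population. \emph{Biometrika}, 20A:32--52, 1928.
\bibitem{speicher} R. Speicher. Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. \emph{Mem. Amer. Math. Soc.}, no. 627, 1998.
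\bibitem{sol} I. Soloveychik. Error bound for compound Wishart matrices. arXiv:1402.5581, 2014.
\bibitem{lv} E. Levina and R. Vershynin. Partial estimation of covariance matrices. \emph{Probab. Theory Related Fields}, 153:405--419, 2012.
\bibitem{pmt} D. Paulin, L. Mackey and J. A. Tropp. Efron--Stein inequalities for random matrices. arXiv:1408.3470, 2014.
\bibitem{czl} W. Cui, X. Zhang and Y. Liu. Covariance matrix estimation from linearly-correlated Gaussian samples. arXiv:1808.01123, 2018.
\bibitem{zcl} X. Zhang, W. Cui and Y. Liu. Covariance matrix estimation from correlated sub-Gaussian samples. arXiv:1910.07183, 2019.
\bibitem{kl} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. arXiv:1405.2468, 2014.
\bibitem{vh} R. van Handel. Structured random matrices. arXiv:1610.05200, 2016.
\bibitem{zh} N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
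\bibitem{barvinok} A. Barvinok. Estimating maximum by moments for functions on orbits. arXiv:math/0201020, 2002.
\bibitem{dixon} J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.}, 20:812--814, 1983.
\bibitem{dm} S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.
\bibitem{cn} J. E. Cohen and C. M. Newman. The stability of large random matrices and their products. \emph{Ann. Probab.}, 12:283--310, 1984.
\end{thebibliography}
\end{document}
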